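# Learning Without Mixing Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares identifies a stable $d$-dimensional linear system from about $d$ steps of one trajectory, with only logarithmic dependence on the mixing scale $\tau$. It stores a $d\times d$ matrix even when only one row of the system is wanted. Stochastic gradient methods with experience replay learn a row in much less space, but their guarantees begin only after $d\cdot\mathrm{poly}(\tau)$ steps. We prove that a polynomial loss is unavoidable. Up to logarithmic factors, every streaming algorithm with $s\ge d$ bits of memory needs $d\cdot\min\{\tau,d^2/s\}^{\Omega(1)}$ steps to estimate one row, or to forecast one coordinate, to constant accuracy. The hard systems are stationary Gaussian contractions whose noise covariance is arbitrarily close to the identity. The algorithm may use unlimited computation and an exact replay buffer.

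## 1 Introduction

We consider learning a linear dynamical system from a single trajectory
$$X_{t+1}=AX_t+\eta_t,\qquad X_t\in\mathbb R^d,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\tag{1}$$
where $\|A\|\le1-1/\tau$. Such a process can take about $\tau$ steps to forget its past.

A central finding in this area is that ordinary least squares (OLS) does not have to wait for mixing. When $\Sigma$ is well conditioned, $O(d\log(d\tau))$ steps give constant accuracy [2]. Jain, Kowshik, Nagaraj and Netrapalli [1] asked whether a light streaming method can compete with OLS. Their algorithm, SGD with reverse experience replay (SGD-RER), matches its leading error term, but after a burn-in of $\tilde O(d\tau^2)$ steps.

The two methods use memory differently. SGD-RER updates each row of $A$ separately, and needs one vector and a short buffer for it. OLS keeps the covariance of the whole state, even for one row. This leaves a basic question. Could a better replay order, momentum scheme or sketch remove the mixing time from the burn-in while keeping the memory small?

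We show that none can. For example, with $d^{2-\varepsilon}$ bits of memory and $\mathrm{polylog}(d)\le\tau\le d^{\varepsilon}$, every streaming algorithm needs $d\,\tau^{c}$ steps, for an absolute constant $c>0$. This holds for parameter error (Theorem 1) and for prediction by arbitrary nonlinear forecasters (Theorem 2).

**Related Work.** Finite-sample guarantees for OLS appear in [2–4], and gradient and replay methods for dependent data in [1, 5–7]. The mixing-time lower bounds in [5] are either information-theoretic or specific to SGD, so they do not separate small memory from large memory.

Memory–sample tradeoffs with quadratic thresholds begin with Raz [8]. For regression with independent isotropic covariates, Sharan, Sidford and Valiant [9] proved that limited memory slows convergence to very high accuracy, and [10] obtained the sharp dependence on accuracy. Dagan, Kur and Shamir [11] treat one pass over a fixed set of equations, and [12] treats high-dimensional testing problems. These results do not cover trajectories of (1). In a trajectory, every direction receives fresh noise at every step, and the learner can filter the data in time.

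Our proof borrows several ideas. The chain in Section 3 combines the classical tridiagonal hard quadratic [13] with pointer chasing [14]. The pipeline is a discrete Gaussian version of Föllmer's process [15]. Bounding the score of a short message by its length is familiar from distributed estimation [16].

**Paper Organization.** Section 2 defines the problem and Section 3 constructs the hard systems. Section 4 states the results and Section 5 explains the argument. Complete proofs are in the appendix.

## 2 Problem Setting and Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants. Fix $\tau>1$ and $\delta\in(0,1/2]$.

**Assumption 1 (Contraction).** $\|A\|\le1-1/\tau$.

**Assumption 2 (Nearly isotropic noise).** $(1-\delta)I\preceq\Sigma\preceq I$.

**Assumption 3 (Stationarity).** $X_0$ has the stationary law of (1).

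This is a subclass of the systems studied in [1].

**Streaming model.** An *$s$-bit algorithm* keeps a state in $\{0,1\}^s$. At time $t$ it sees its state, a read-only random seed, $X_t$, and the preceding $\lceil s/d\rceil$ observations, all exactly. Its next state and its outputs are arbitrary measurable functions of these and of $t$. The buffer of recent observations is not charged to its memory.

**Problem Statement.** Let $a=A^\top e_1$ be the first row of $A$. At time $t$ the algorithm outputs an estimate $\hat a_t$ of $a$ and a forecast $\hat y_t$ of the first coordinate of $X_{t+1}$. We use two losses.

1. Parameter error: $|\hat a_T-a|^2$.
2. Prediction error: $\mathcal L_{\rm pred}(T)=\mathbb E\sum_{t<T}\min\{1,(\hat y_t-\langle a,X_t\rangle)^2\}$.

The truncation at $1$ only strengthens a lower bound. It prevents a few large early errors from dominating the loss.

## 3 The Hard Systems

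Let $R$ be a power of two, and set
$$L=4R^2,\qquad h=\lceil1/\delta\rceil-1,\qquad p=8hL^2,\qquad m=\lfloor d/(2pL)\rfloor,$$
$$\rho=1-1/L,\qquad\vartheta=1-h/p,\qquad\Lambda=h\rho L^2/\vartheta .$$
Appendix D chooses $R$ and three further parameters $\Gamma_0$, $\sigma$, $\bar\Lambda$. Each of $\Gamma_0$, $1/\sigma$, $\bar\Lambda$ is at most a fixed power of $L$.

**A chain.** Draw independent Haar orthogonal $m\times m$ matrices $U_1,\dots,U_L$, and let $O_j=U_j\cdots U_1$. Take independent vectors $g_0,\dots,g_{L-1},\xi\sim\mathcal N(0,I_m)$ and $g_L\sim\mathcal N(0,(1-\rho)I_m)$. Define $x=(x_1,\dots,x_L)$ and $y$ by
$$x_j=\sqrt\Lambda\,(U_jg_{j-1}-g_j),\qquad y=\sqrt{3L/4}\;g_0+\xi/2 .$$
Only neighbouring positions are correlated, but the regression of $y$ on $x$ involves every product $O_j$.

**A pipeline.** We build $x$ gradually, using noise of unit size. Let $b_0,\dots,b_p$ be an independent Gaussian bridge in $\mathbb R^{Lm}$, with $\operatorname{Cov}(b_i,b_k)=i(1-k/p)I$ for $i\le k$. Put
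$$z_i=(i/p)\,x+b_i,\qquad1\le i\le p-h .$$
Call $(z_1,\dots,z_{p-h},y)$ a *packet*. With the $U_j$ fixed, start an independent packet at every integer time. The pipeline state $P_t$ holds, for each $i\le p-h+1$, the $i$-th entry of the packet started at time $t-i$.

**A mask.** Let $d_u=2\lfloor d/4\rfloor$. Let $\Theta$ be a direct sum of $d_u/2$ planar rotations by independent uniform angles, and let $u_t$ be the stationary process
$$u_{t+1}=\sqrt{1-1/\bar\Lambda}\;\Theta u_t+\mathcal N(0,I).$$
Draw a matrix $B$ with independent $\mathcal N(0,1/m)$ entries, mapping the $u$-coordinates to the $z$-coordinates. Let $\bar B$ be its nearest point, in Frobenius norm, among matrices of operator norm at most $\Gamma_0$. Let $J$ have $\bar B$ in its $(z,u)$ block, $-\bar B^\top$ in its $(u,z)$ block, and zeros elsewhere. Then $V=e^{\sigma J}$ is orthogonal. Set
$$X_t=V\,(P_t,\,u_t,\,\text{filler}_t),$$
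where the filler is standard white noise that brings the dimension to $d$. Finally, draw $\iota$ uniformly from $[m]$ and relabel coordinate $\iota$ of $y$ as the first coordinate.

**Lemma 1.** *For every value of $(U_j)$, $B$, $\Theta$ and $\iota$, the process $X_t$ obeys (1) and Assumptions 1–3 whenever $\tau\ge2\max\{p,\bar\Lambda\}$. Its first row is $a=V\bar a$. The vector $\bar a$ is supported on the slot holding $z_{p-h}$, and its $j$-th position there is $w_jO_je_\iota$, where*
$$w_j^2=\frac{3\rho^{2j-1}}{4\vartheta hL}.$$
*In particular, $w_j^2\le\frac{3}{4hL}$ and $\sum_{j>L/2}w_j^2\ge\frac{3}{128\vartheta h}$.*

## 4 Main Results

There are absolute constants $c,C>0$ for which the following two theorems hold. Let $d\ge3$ and $s\ge d$, and suppose that
$$\mu:=\min\{\tau,\;d^2/s\}\ \ge\ (\delta^{-1}\log d)^{C}.$$

**Theorem 1 (Parameter error).** *For every $s$-bit algorithm and every $T\le d\mu^c$, there is a system satisfying Assumptions 1–3 on which*
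$$\mathbb P\big(|\hat a_T-a|^2\ge\delta/100\big)\ge9/10 .$$

**Theorem 2 (Prediction error).** *For every $s$-bit algorithm and every $T$ with $d\le T\le d\mu^c$, there is a system satisfying Assumptions 1–3 on which*
$$\mathcal L_{\rm pred}(T)\ge cT .$$

For comparison, we record a classical type of bound for least squares (see [18]), proved in Appendix E.

**Proposition 1.** *Under Assumptions 1–3, recursive ridge regression, which stores $O(d^2)$ real numbers, has $\mathcal L_{\rm pred}(T)\le1+2d\log(1+T\tau)$.*

We make four observations.

1. **The obstacle is memory.** OLS has parameter error $O(d\log(d\tau)/T)$ with probability $9/10$ once $T\ge Cd\log(d\tau)$ [2, Theorem 2.4]. So for fixed $\delta$, both theorems give a gap that is polynomial in $\mu$, provided $\tau\le\mathrm{poly}(d)$.
2. **The burn-in of SGD-RER has the right form.** For one row, the guarantee of [1] uses $\tilde O(d\tau)$ real numbers and $\tilde O(d\tau^2)$ steps. The exponent $2$ may be improvable, but in the range of Theorem 1 it cannot be brought to zero.
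3. **Any polynomial saving in memory costs polynomially many samples.** If $s=d^{2-\varepsilon}$ and $\tau\ge d^\varepsilon$, then $d^{1+c\varepsilon}$ steps are necessary.
4. **The bounds hold on average.** They hold over the random system of Section 3, whose distribution the algorithm may know.

## 5 Idea Behind Proofs

By Lemma 1, learning the row requires finding $U_j\cdots U_1e_\iota$ for large $j$. An algorithm that cannot store the matrices should have to apply them one at a time.

**Masking.** Without the mask, following the whole chain would take only about $Lm$ steps, which is fewer than $d$. The mask adds a large vector $\sigma Bu_t$ to the pipeline. On any set of at most $d/\mathrm{polylog}(d)$ times, the $u_t$ are well conditioned with high probability. A change in $U_j$ can therefore be cancelled on those times by a tiny change in $B$. So we may cut the stream into blocks of nearly $d$ steps, any few of which reveal almost nothing about the chain.

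**Integration by Parts.** We differentiate in a middle link $U_j$, moving $B$ to compensate. This expresses the algorithm's correlation with the end of the chain as a sum over blocks. In the term for block $r$, the link $U_j$ is replaced by that block's noise matrix.

**A Product Inequality.** A short message describes this noise matrix in only a few directions. So the term is large only if the first half of the chain was predictable before block $r$. The noise matrix then sends the predictable part to a fresh Gaussian vector, which must be followed through the second half after block $r$. The term is thus bounded by the *product* of two shorter problems' values, plus a small error.

**Doubling and Squaring.** Each use of this inequality loses a polynomial factor, and these losses must not accumulate. We alternate two steps. One doubles both the time and the chain length, and incurs the loss. The other doubles only the length, which squares the bound and removes the loss.

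## 6 Conclusion

For linear systems, learning without mixing depends on having nearly quadratic memory, whatever replay scheme or update rule is used.

Two questions remain open. Our exponent $c$ is small, and we have not determined the optimal one. Also, the hard noise covariance is unknown to the learner, although it can be within $\mu^{-\Omega(1)}$ of the identity. The proof does not cover $\Sigma=I$ exactly.

## Organization of the Appendix

Appendix A proves Lemma 1. Appendix B defines an abstract masked chain and derives a lower bound for it from the product inequality, which Appendix C proves. Appendix D deduces Theorems 1 and 2. Appendix E proves Proposition 1.

## A Proof of Lemma 1

Multiply position $j$ of every $z_i$ by $O_j^\top$, and replace $g_j$ by $O_j^\top g_j$. This orthogonal change reduces us to $U_1=\dots=U_L=I$. A packet is then $m$ independent copies of the case $m=1$, which we now treat.

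We have $\operatorname{Cov}(x)=\Lambda Q$, where $Q$ is tridiagonal with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\rho)$. Since $\vartheta\ge\rho$, we get $0\preceq\Lambda Q\preceq4hL^2I=(p/2)I$. Hence $\Delta=I/p-\Lambda Q/p^2$ has spectrum in $[\frac1{2p},\frac1p]$, and
$$\operatorname{Cov}(z_i,z_k)=i(I-k\Delta)\qquad(i\le k).$$

For $0\le k<p-h$, let $F_k=(I-(k+1)\Delta)(I-k\Delta)^{-1}$, and put $z_0=0$. The formula above shows that $z_{k+1}-F_kz_k$ is independent of $z_1,\dots,z_k$ and has covariance $F_k$. Moreover,
$$(1-\delta)I\preceq\Big(1-\frac1{h+1}\Big)I\preceq F_k\preceq\Big(1-\frac1{2p}\Big)I .$$

For the last step of the packet,
$$\operatorname{Cov}(z_{p-h})=\vartheta^2\Lambda\Big(Q+\frac{(1-\rho)^2}{\rho}I\Big),\qquad\operatorname{Cov}(z_i,y)=\frac ip\sqrt{\frac{3L\Lambda}4}\;e_1 .$$
The matrix in parentheses maps $(\rho^j)_{j=1}^L$ to $e_1$. The regression coefficients of $y$ on $z_{p-h}$ are therefore $w_j=\sqrt{3L/4}\,\rho^j/(\vartheta\sqrt\Lambda)$, as stated. The two bounds on $w$ follow from $\vartheta\ge\rho$ and $\rho^{2L}\ge1/16$.

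The residual $y-\langle w,z_{p-h}\rangle$ has variance $\frac{3L}4(1-\rho)+\frac14=1$. It is independent of every $z_i$, because $\operatorname{Cov}(z_i,y)$ and $\operatorname{Cov}(z_i,z_{p-h})$ are both proportional to $i$.

Different slots of $P_t$ belong to independent packets. So $P_t$ is a stationary linear system. Its matrix is a block shift with blocks $F_k$ and $w^\top$, where $|w|^2\le3/4$. Its noise covariance is block diagonal with blocks $F_k$ and $1$. The mask has a matrix of norm at most $1-1/(2\bar\Lambda)$ and identity noise. Direct sums and orthogonal conjugation preserve the assumptions. Finally, $V$ fixes the $y$-coordinates, so $a=V\bar a$. ∎

## B The Masked Chain

Let $\theta=(U_j,B_j)_{j\le L}$ have independent components, where $U_j$ is Haar on $O(m)$ and $B_j$ has $m$ rows. For blocks $r=0,\dots,R$ we observe
$$Y_r=M_r+W_r,\qquad M_r=(U_jG_{j,r}+B_jH_r)_{j\le L},\qquad W_r=(W_{j,r})_{j\le L}.$$
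There is also a side observation $Y_*=\mathcal E(\theta)+W_*$. All entries of the $B_j$, $W_r$ and $W_*$ are independent $\mathcal N(0,1/m)$. The matrices $G_{j,r}$, $H_r$ and the map $\mathcal E$ are deterministic.

Keep $L=4R^2$, and put
$$D=\log_2L,\qquad S=sR+6\log m,\qquad k=\lceil\sqrt{DS}\rceil .$$
We assume the following for some $\Gamma\ge1$ and $\zeta\le1$.

* **(M1)** For every $j$ and every set $\mathcal S$ of at most $D$ blocks, there is a matrix $K$ with $\|K\|\le\zeta$ such that $C_r:=G_{j,r}-KH_r$ vanishes for $r\in\mathcal S$ and has norm at most $\Gamma$ for all $r$.
* **(M2)** $\mathcal E$ is $\zeta$-Lipschitz in the Frobenius norm.

The induction needs a class of experiments that is closed under splitting the chain.

**Definition 1.** A *game of depth $q\le D$* consists of the following.

1. An interval $\mathcal I\subseteq[L]$ and a set $\mathcal S$ of at most $q$ *opened* blocks. The public information is $\mathcal K=\big((U_j,B_j)_{j\notin\mathcal I},\,(M_r)_{r\in\mathcal S},\,Y_*\big)$.
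2. An index $r_0\ge0$ and an event $\mathcal A$, determined by $(\mathcal K,Y_0,\dots,Y_{r_0})$, with $\mathbb P(\mathcal A)\ge e^{-qS}$.
3. Independent coins $\omega$ and a start vector $v_0(\omega,\mathcal K)\in\mathbb R^m$. For every value of $\mathcal K$, it satisfies $\mathbb E_\omega v_0v_0^\top\preceq I/m$ and $\mathbb E_\omega|v_0|^4\le3$.
4. *Active* blocks $r_0+1,\dots,r_0+t$, with messages $Z_r\in\{0,1\}^s$ determined by $(\omega,\mathcal K,Z_{<r},Y_r)$.
5. An orthogonal projection $\Pi$ of rank at most $k$, determined by $\omega$, $\mathcal K$ and the messages.

Its *value* is $\mathbb E[\,|\Pi U_{\mathcal I}v_0|^2\mid\mathcal A]^{1/2}\le1$, where $U_{\mathcal I}$ applies the links of $\mathcal I$ in increasing order. Let $\Phi_q(t,\ell)$ be the supremum of the values of games with depth $q$, at most $t$ active blocks, and $|\mathcal I|\ge\ell$.

For a large absolute constant $C_0$, define
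$$\beta=C_0\Big(\zeta+R\Gamma\,(DS/m^2)^{1/4}\Big).$$

**Proposition 2 (Product inequality).** *Suppose $\beta\le1$. Then $\Phi_q(0,1)\le\beta$ for $q\le D$. For $q<D$ and $t,\ell\ge1$,*
$$\Phi_q(t,2\ell+1)\le\beta+2R\Gamma\max_{t_1+t_2<t}\Phi_{q+1}(t_1,\ell)\,\Phi_{q+1}(t_2,\ell).$$

**Theorem 3.** *If $9(2R\Gamma)^3\beta\le1$, then $\Phi_2(R-1,L/2)\le2\beta$.*

*Proof.* Write $\kappa=2R\Gamma$. We show by induction on $i$ that
$$\Phi_q(2^i-1,\;2\cdot4^i-1)\le2\beta\qquad\text{for }q\le D-2i .$$
The case $i=0$ is the first claim of Proposition 2.

Let $t=2^i-1$ and $\ell=2\cdot4^i-1$. If $t_1+t_2<2t+1$, then one of $t_1,t_2$ is at most $t$. So for $q\le D-2i-1$,
$$\Phi_q(2t+1,2\ell+1)\le\beta+2\kappa\beta\le3\kappa\beta .$$
Apply the proposition again, using this bound for both factors. For $q\le D-2i-2$,
$$\Phi_q(2t+1,4\ell+3)\le\beta+\kappa(3\kappa\beta)^2\le2\beta .$$
This completes the induction. Take $i=\log_2R$, for which $D-2i=2$. ∎

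## C Proof of Proposition 2

We use two facts about conditioning.

**Lemma 2.** *Let $W\in\mathbb R^N$ be a centered Gaussian with covariance at most $\lambda I$, or a mixture of such Gaussians. For an event $F$ of probability $\pi>0$,*
$$|\mathbb E[W\mid F]|^2\le2\lambda\log\tfrac1\pi,\qquad\mathbb E[|W|^2\mid F]\le\lambda\big(2N+4\log\tfrac1\pi\big).$$

*Proof.* Apply Jensen's inequality under $\mathbb P(\cdot\mid F)$ to the bounds $\mathbb Ee^{\langle x,W\rangle}\le e^{\lambda|x|^2/2}$ and $\mathbb Ee^{|W|^2/4\lambda}\le2^{N/2}$, and optimize over $x$. ∎

Fix a game with value $\Upsilon$ and $t$ active blocks. In this appendix, $\mathbb E$ is conditional on $\mathcal A$. Note that $\beta\le1$ implies $DS\le m^2$.

Choose $j\in\mathcal I$, and let $\mathcal I_1$ and $\mathcal I_2$ be the parts of $\mathcal I$ below and above $j$. For the second claim of the proposition, choose $j$ so that both parts have length at least $\ell$. Take $K$ and $C_r$ from (M1) for $(j,\mathcal S)$, and write
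$$U=U_j,\qquad v=U_{\mathcal I_1}v_0,\qquad P=U_{\mathcal I_2}^\top\Pi\,U_{\mathcal I_2},\qquad f=PUv .$$
Then $\Upsilon^2=\mathbb E|f|^2$. Given $\theta$ and all the noise, $v$ has second moment at most $I/m$.

### C.1 Integration by parts

Put $B'=B_j+UK$. Condition on $B'$, the parameters of the other links, $\omega$, $Y_*$ and all the $Y_r$. For $r\in\mathcal S$, the $j$-th component of $M_r$ is $B'H_r$. So this conditioning fixes $\mathcal K$, $\mathcal A$, $v$ and $P$.

Up to a constant, the conditional log-density of $U$ with respect to Haar measure is
$$-\frac m2\Big(\|B'-UK\|_F^2+\sum_r\|Y_{j,r}-B'H_r-UC_r\|_F^2+\|Y_*-\mathcal E(\theta)\|_F^2\Big).$$
It is Lipschitz on $O(m)$. Almost everywhere, its derivative in a tangent direction $\dot U$ is $m\langle\Xi,\dot U\rangle$, where
$$\Xi=B_jK^\top+\Xi_*+\sum_rW_{j,r}C_r^\top .$$
Here $\Xi_*$ is the adjoint of the derivative of $U\mapsto\mathcal E(\theta)$, at fixed $B'$, applied to $W_*$. By (M1) and (M2), that derivative has norm at most $2\zeta$.

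Let $\partial_{ab}$ be the derivative along $U\mapsto e^{\varepsilon(e_ae_b^\top-e_be_a^\top)}U$, a flow that preserves Haar measure. The log-density has derivative $m(\Xi U^\top-U\Xi^\top)_{ab}$ along it. Direct differentiation gives
$$\sum_{a,b}\partial_{ab}\big(f_a(Uv)_b\big)=\operatorname{tr}(P)|v|^2-m|f|^2 .$$
Integrating by parts and summing over $a,b$ yields
$$\Upsilon^2\le\frac km+\mathbb E\big[f^\top(\Xi v-U\Xi^\top Uv)\big].\tag{2}$$

Block $r$ contributes two terms of the form $\pm\mathbb E[f^\top E_2NE_1v]$ to (2), where $(E_2,N,E_1)$ is
$$(I,\;W_{j,r},\;C_r^\top)\qquad\text{or}\qquad(UC_r,\;W_{j,r}^\top,\;U).$$
In both cases $\|E_1\|\|E_2\|\le\Gamma$.

### C.2 Small terms and inactive blocks

Before conditioning on $\mathcal A$, the matrices $B_jK^\top$ and $\Xi_*$ are mixtures of centered Gaussians in dimension $m^2$, with covariance at most $(4\zeta^2/m)I$. By Lemma 2, each has $\mathbb E\|\cdot\|_F^2\le C\zeta^2m$. Cauchy–Schwarz and the second-moment bound on $v$ show that they contribute at most $C\zeta\Upsilon$ to (2).

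A block after the active ones contributes zero, since its noise is independent of everything else in its terms.

Let $r\le r_0$. Given $(\theta,W_*)$ and $\mathcal A$, the noise $W_r$ is independent of the coins and the active noise, and hence of $(f,v)$. We may therefore replace $N$ by $\bar N=\mathbb E[N\mid\theta,W_*]$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\|\bar N\|_F^2\le\frac2m\,\mathbb E\log\frac1{\mathbb P(\mathcal A\mid\theta,W_*)}\le\frac2m\log\frac1{\mathbb P(\mathcal A)}\le\frac{2DS}m .$$
Each such term is thus at most $\Upsilon\Gamma\sqrt{2DS}/m$ in absolute value.

### C.3 Active blocks

Fix an active block $r$, with $t_1$ active blocks before it and $t_2$ after it. Let $\mathcal K_1$ and $\mathcal K_2$ be the public information for the intervals $\mathcal I_1$ and $\mathcal I_2$, with opened set $\mathcal S\cup\{r\}$. Define
$$\mathcal V=(\omega,\ \mathcal K,\ U,\ M_r,\ Z_{<r}).$$
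Together with $(\omega,Z_{<r})$, each of $\mathcal K_1$ and $\mathcal K_2$ determines $\mathcal V$.

Let $\Pi_1$ project onto the top $k$ eigenvectors of $\mathbb E[vv^\top\mid\mathcal V]$, a matrix of trace $|v_0|^2$. Split $v=\hat v+\tilde v$ with $\hat v=\Pi_1v$. Then
$$\mathbb E[\tilde v\tilde v^\top\mid\mathcal V]\preceq\frac{|v_0|^2}kI,\qquad\mathbb E|\hat v|^2\le\Phi_{q+1}(t_1,\ell)^2 .\tag{3}$$
The second bound holds because $\Pi_1$ is the output of a game on $\mathcal I_1$, with the same $\mathcal A$, $\omega$ and $v_0$, that stops before block $r$.

**The unpredictable part.** The noise $W_r$ is independent of $\theta$, the coins and all other noise, even given $\mathcal A$. The message $Z_r$ is a function of $(\mathcal V,W_r)$, and $f$ depends on $W_r$ only through $Z_r$. In $\mathbb E[f^\top E_2NE_1\tilde v]$ we may therefore replace $N$ by $\bar N=\mathbb E[N\mid\mathcal V,Z_r]$.

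Since $Z_r$ has entropy at most $s\log2$, Lemma 2 gives $\mathbb E[\|\bar N\|_F^2\mid\mathcal V]\le2s/m$. Also, $\tilde v$ and $Z_r$ are independent given $\mathcal V$. By (3) and Cauchy–Schwarz,
$$\big|\mathbb E[f^\top E_2NE_1\tilde v]\big|\le\Upsilon\,\Gamma\sqrt{2s/(mk)} .\tag{4}$$

**The predictable part.** Let $v'=E_2NE_1\hat v$. Since $f=Pf$,
$$\big|\mathbb E[f^\top v']\big|\le\Upsilon\,\big(\mathbb E|\Pi U_{\mathcal I_2}v'|^2\big)^{1/2}.$$
Given everything except $W_r$, the vector $v'$ is a centered Gaussian in $\mathbb R^m$ with covariance at most $\Gamma^2|\hat v|^2I/m$. Moreover, $\hat v$ is a function of $(\omega,\mathcal K_2,Z_{<r})$.

Put $\lambda=(1+\lfloor m|\hat v|\rfloor)/m$. Fix $\omega$, and partition $\mathcal A$ into cells according to the value of $(Z_{<r},\lambda)$. Each cell is determined by $(\mathcal K_2,Y_0,\dots,Y_{r-1})$. Call a cell *good* if $\lambda\le m$ and its probability, before conditioning on $\mathcal A$, is at least $e^{-(q+1)S}$.

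At most $2^{sR}m^2$ cells have $\lambda\le m$, and $\lambda>m$ forces $|v_0|\ge m$. Hence, averaging over $\omega$,
$$\mathbb P(\text{bad}\mid\mathcal A)\le2^{sR}m^2e^{-S}+3m^{-4}\le4m^{-4}.$$
By the fourth-moment bound on $v_0$, the bad cells contribute at most $4\Gamma^2/m^2$ to $\mathbb E|\Pi U_{\mathcal I_2}v'|^2$.

Each good cell defines a game of depth $q+1$ on $\mathcal I_2$, as follows.

* Its event is the cell, and its active blocks are the $t_2$ blocks after $r$.
* Its coins are $W_r$, which is independent of the cell. Formally, the new game has its own copy of the noise of block $r$, which it never uses.
* Its start vector is $v'/(\Gamma\lambda)$, with $(\omega,Z_{<r},\lambda)$ fixed to the values of the cell. It is set to zero for values of $\mathcal K_2$ with $|\hat v|>\lambda$. The covariance bound gives both moment conditions.
* It computes $Z_r$ from $M_r+W_r$, and then uses the original message and output rules.

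So the conditional mean of $|\Pi U_{\mathcal I_2}v'|^2$ on a good cell is at most $\Gamma^2\lambda^2\Phi_{q+1}(t_2,\ell)^2$. By (3), $(\mathbb E\lambda^2)^{1/2}\le\Phi_{q+1}(t_1,\ell)+1/m$. Therefore
$$\big|\mathbb E[f^\top v']\big|\le\Upsilon\,\Gamma\big(\Phi_{q+1}(t_1,\ell)\Phi_{q+1}(t_2,\ell)+3/m\big).\tag{5}$$

### C.4 Combining the terms

There are at most $R$ active blocks and $R+1$ blocks in total, each with two terms. Insert the bounds of C.2, (4) and (5) into (2). Since $\Upsilon^2\le x+\Upsilon y$ implies $\Upsilon\le\sqrt x+y$,
$$\Upsilon\le\sqrt{\frac km}+C\zeta+CR\Gamma\Big(\frac{\sqrt{DS}}m+\sqrt{\frac s{mk}}\Big)+2R\Gamma\max_{t_1+t_2<t}\Phi_{q+1}(t_1,\ell)\Phi_{q+1}(t_2,\ell).$$
The last term is absent when $t=0$. With $k=\lceil\sqrt{DS}\rceil$ and $s\le DS\le m^2$, the other terms sum to at most $\beta$. ∎

## D Proofs of Theorems 1 and 2

Let $L$ be the largest power of four with $L^{C_2}\le\mu$, for a large absolute constant $C_2$. Put $R=\sqrt L/2$ and $n=\lfloor d/\log^6d\rfloor$.

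Note that $\mu\le d$. Taking $C$ large and $c$ small in Section 4 ensures that $d$ and $L$ are large, and that
$$1/\delta\le L,\qquad m\le n,\qquad R\lceil s/d\rceil\le n,\qquad Rn>d\mu^c .$$
Below, $o(1)$ denotes a quantity that tends to zero uniformly as $d,L\to\infty$.

Cut the times $0,\dots,Rn-1$ into $R$ *segments* of length $n$. Block $0$ consists of the last $\lceil s/d\rceil$ times of every segment. For $r\ge1$, block $r$ is the rest of segment $r$. Every block has at most $n$ times.

### D.1 Separating white noise

The bridge has a tridiagonal precision matrix with entries $(-1,2,-1)$, so its covariance is at least $I/4$. Given $\Theta$, the spectral density of the mask is also at least $I/4$. We can therefore write $b=b^0+\xi/2$ and $u=u^0+\xi/2$, where each $\xi$ is fresh standard white noise. The filler splits in the same way, and $y$ already has this form.

Call $\Theta$, the $g$'s, $b^0$, $u^0$ and the remaining part of the filler the *latents*. They are independent of $\theta=(U,B)$. Let $\mathbf P(U)$ be the $d\times Rn$ matrix of pipeline and filler states without the white noise. Let $\mathbf u$ be the corresponding matrix for $u^0$. Since $V$ is orthogonal, the trajectory is
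$$V(\mathbf P(U)+\mathbf u)+(\xi'+\xi'')/\sqrt8,\tag{6}$$
where $\xi',\xi''$ are standard Gaussian matrices, independent of each other, of $\theta$ and of the latents. Put $\gamma=\sqrt{8/m}$, so that $\gamma\xi'/\sqrt8$ has entries of variance $1/m$.

### D.2 Good latents

A standard Gaussian matrix with both dimensions at most $N$ has norm at most $3\sqrt N$, except with probability $e^{-N/2}$. The matrix $\mathbf P(U)$ is affine in $U$. It is assembled from $L^{O(1)}$ Gaussian arrays, of dimensions at most $Rd$, with coefficients at most $L^{O(1)}$. Also $d/m=L^{O(1)}$.

Hence there is an absolute constant $C_1$ such that, for $\Gamma_0=L^{C_1}\ge3\sqrt{d/m}$, the following holds with probability $1-o(1)$.

* **(G1)** The map $U\mapsto\gamma\mathbf P(U)$ is bounded by $\Gamma_0$ in operator norm and is $\Gamma_0$-Lipschitz in Frobenius norm. For each $j$, the vectors that $U_j$ multiplies in $\gamma\mathbf P(U)$ form a matrix $G_j$ of norm at most $\Gamma_0$.

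Let $\nu^2=d_u(\bar\Lambda-1/4)$. We claim that the following also holds with probability $1-o(1)$.

* **(G2)** For every union $\mathcal T$ of at most $D$ blocks, the matrix $[u_t^0]_{t\in\mathcal T}$ has full column rank and singular values in $[\nu/2,2\nu]$.

We use the matrix Chernoff bound [17, Theorem 1.1] in this form. Let a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\varrho$, have mean between $0.9\lambda I$ and $\lambda I$. Then its spectrum lies in $[\lambda/2,2\lambda]$, except with probability $2Ne^{-c\lambda/\varrho}$.

From each of the $d_u/2$ planes, take the first coordinate of $u^0$ at the times in $\mathcal T$, divided by $\sqrt{\bar\Lambda-1/4}$. These vectors are independent and have standard normal entries. Their second moment is the identity, because the autocovariance at a nonzero lag averages to zero over the angle.

Replace a vector by zero if any of its entries, over all $Rn$ times, exceeds $\sqrt{40\log d}$ in absolute value. With probability $1-o(1)$ no vector is changed, and the second moment changes by $o(1)$. Apply the Chernoff bound with $\lambda=d_u/2$ and $\varrho=40Dn\log d$. The failure probability is at most $2de^{-c\log^4d}$, and there are at most $e^{C\log^2d}$ sets $\mathcal T$. Repeating this for the second coordinates and adding the two Gram matrices proves (G2).

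### D.3 Simulating the trajectory

Fix latents satisfying (G1) and (G2). Define
$$\mathcal E(\theta)=\gamma(V-I)\mathbf P(U)+\gamma(V-I-\sigma J)\mathbf u .$$
With probability $1-o(1)$ we have $\|B\|\le\Gamma_0$, so that $\bar B=B$. On this event, $\gamma$ times (6) is the sum of two matrices:

* $\gamma(\mathbf P(U)+\mathbf u+\xi'/\sqrt8)$, with $\gamma\sigma Bu_t^0$ added to the $z$-coordinates of column $t$;
* $Y_*=\mathcal E(\theta)+\gamma\xi''/\sqrt8$.

Off this event, we use the same sum to define a simulated stream.

In the first matrix, only the $z$-coordinates depend on $\theta$. Collect position $j$ over all slots and all times in block $r$, and subtract the known latents. The result is $U_jG_{j,r}+B_jH_r+W_{j,r}$. Here $G_{j,r}$ is a submatrix of $G_j$, the matrix $B_j$ places side by side the parts of $B$ that feed position $j$, and
$$H_r=I_{p-h}\otimes\gamma\sigma\,[u_t^0]_{t\in\text{block }r}.$$
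This is the model of Appendix B.

Choose, in this order,
$$\Gamma=5\Gamma_0,\qquad\zeta=\frac1{18C_0(2R\Gamma)^3},\qquad\alpha=\frac{2\Gamma_0}\zeta,\qquad\sigma=\frac{\zeta}{C_3R\Gamma_0\alpha},$$
where $C_3$ is a large absolute constant. Then choose $\bar\Lambda$ so that $\gamma\sigma\nu=\alpha$. This gives $2\le\bar\Lambda\le L^{O(1)}$, so Lemma 1 applies when $C_2$ is large.

**Verifying (M1).** Concatenate the blocks in $\mathcal S$, and take $K=G_{j,\mathcal S}H_{\mathcal S}^+$. By (G2), $KH_{\mathcal S}=G_{j,\mathcal S}$ and $\|K\|\le2\Gamma_0/\alpha=\zeta$. For every $r$, we have $\|G_{j,r}-KH_r\|\le\Gamma_0+2\alpha\zeta=\Gamma$.

**Verifying (M2).** The map $B\mapsto\bar B$ is $1$-Lipschitz, and $\|V-I\|\le\sigma\Gamma_0$. At a skew-symmetric $\Omega$, the derivative of the exponential is $\dot\Omega\mapsto\int_0^1e^{x\Omega}\dot\Omega e^{(1-x)\Omega}dx$. This map has norm at most $1$ and differs from the identity by at most $\|\Omega\|$. Also, $\gamma\sigma\|\mathbf u\|\le2\alpha\sqrt{R+1}$ by (G2). So the Lipschitz constant of $\mathcal E$ is at most $C\sigma(\Gamma_0^2+\Gamma_0\alpha\sqrt R)\le\zeta$.

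Finally, $DS/m^2\le L^{O(1)}s/d^2\le L^{O(1)-C_2}$. For large $C_2$, the hypothesis of Theorem 3 holds.

**Lemma 3.** *Fix good latents, $1\le r\le R$ and $j>L/2$. Let $\Pi$ be a projection of rank at most one. Suppose it is determined by the latents, $\iota$, the seed, the memory state entering segment $r$, and the simulated observations in segment $r$ and block $0$. Then $\mathbb E|\Pi O_je_\iota|^2\le4\beta^2$.*

*Proof.* Take $\mathcal I=[j]$, $\mathcal S=\{0,r\}$, $r_0=0$, the sure event $\mathcal A$, and $v_0=e_\iota$. The coins are $\iota$, the seed, the noise $\xi'$ in blocks $0$ and $r$, and the entries of $\xi'$ outside the $z$-coordinates. As in C.3, the game's own noise in the opened blocks is unused.

Blocks $1,\dots,r-1$ are active, and each message is the memory state at the end of its segment. The buffer at the start of a segment lies in block $0$, so every update can be computed. This is a game of depth two, and Theorem 3 applies. ∎

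In the rest of the proof, probabilities include the random system and the latents. The latents are good and the simulation is exact with probability $1-o(1)$. Averaging at the end gives a fixed system.

### D.4 Parameter error

Let $\Pi_j$ project onto the span of the part of $\hat a_T$ in position $j$ of the slot $z_{p-h}$. Then
$$|\hat a_T-\bar a|^2\ge\sum_{j>L/2}w_j^2\big(1-|\Pi_jO_je_\iota|^2\big).$$
By Lemmas 1 and 3 and Markov's inequality, with probability $1-o(1)$ this is at least $0.9\cdot3/(128h)\ge0.021\,\delta$.

Also $|a-\bar a|\le\sigma\Gamma_0\le\zeta\le0.04\sqrt\delta$. The triangle inequality gives $|\hat a_T-a|\ge\sqrt\delta/10$, which proves Theorem 1. ∎

### D.5 Prediction error

Fix a segment. All sums over $t$ run over its first $n-1$ times. Let $\epsilon_t\sim\mathcal N(0,1)$ be the first coordinate of $\eta_t$, and let $\Delta_t=\hat y_t-\langle a,X_t\rangle$. The residual $\epsilon_t-\Delta_t$ is observed at time $t+1$. Let $c_t$ be this residual clipped to $[-4,4]$. Then
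$$|c_t-\epsilon_t|\le\min\{|\Delta_t|,8\}+(|\epsilon_t|-4)_+ .\tag{7}$$

Let $b^0_{t,j}\sim\mathcal N(0,(\vartheta h-\frac14)I_m)$ be the latent bridge term in position $j$ of the slot $z_{p-h}$ at time $t$. Define
$$\psi_t=\sum_{j>L/2}w_j\langle O_je_\iota,b^0_{t,j}\rangle,\qquad\chi^2=\mathbb E\psi_t^2=\big(\vartheta h-\tfrac14\big)\sum_{j>L/2}w_j^2\in\big[\tfrac1{64},1\big].$$
The label $y$ is independent of the bridge, while $\langle a,X_t\rangle$ equals $\psi_t$ plus an independent term. So $\mathbb E\epsilon_t\psi_t=-\chi^2$. The Gaussian pairs $(\epsilon_t,\psi_t)$ come from independent packets. Hence, with probability $1-o(1)$,
$$\sum_t\epsilon_t\psi_t=-(\chi^2+o(1))n,\qquad\sum_t\psi_t^2=(\chi^2+o(1))n,\qquad\sum_t(|\epsilon_t|-4)_+^2\le10^{-3}n .$$

Now let $\Pi_j$ project onto the span of $\sum_tc_tb^0_{t,j}$. Lemma 3 applies to it. Since $m\le n$, with probability $1-o(1)$ each matrix $[b^0_{t,j}]_t$ has norm at most $3\sqrt{hn}$. In that case,
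$$\Big|\sum_tc_t\psi_t\Big|\le\frac{12n}{\sqrt L}\sum_{j>L/2}|\Pi_jO_je_\iota| .$$
Because $\beta\sqrt L=o(1)$, the right side is $o(n)$ with probability $1-o(1)$.

Thus $\sum_t(c_t-\epsilon_t)\psi_t\ge(\chi^2-o(1))n$. Cauchy–Schwarz gives $\sum_t(c_t-\epsilon_t)^2\ge n/70$. By (7),
$$\sum_t\min\{1,\Delta_t^2\}\ge\frac{n/70-0.002\,n}{128}\ge\frac n{20000}$$
with probability $1-o(1)$. At least $T/(2n)$ complete segments precede time $T$. Summing the expectations over them proves Theorem 2. ∎

## E Proof of Proposition 1

Let $\mathbf G_t=I+\sum_{i<t}X_iX_i^\top$ and $\ell_t=X_t^\top\mathbf G_t^{-1}X_t$. Let $\hat a_t$ be the ridge estimate with unit penalty from the first $t$ transitions, and let $\hat y_t=\langle\hat a_t,X_t\rangle$. As before, $\epsilon_t$ is the first coordinate of $\eta_t$ and $\Delta_t=\hat y_t-\langle a,X_t\rangle$.

By the Sherman–Morrison formula, transition $t$ increases the minimum of the ridge objective by $(\epsilon_t-\Delta_t)^2/(1+\ell_t)$. Comparing the final minimum with the objective at $a$ gives
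$$\sum_{t<T}\frac{(\epsilon_t-\Delta_t)^2}{1+\ell_t}\le|a|^2+\sum_{t<T}\epsilon_t^2 .$$
The noise $\epsilon_t$ is centered, has variance at most one, and is independent of $(\Delta_t,\ell_t)$. Therefore
$$\mathbb E\sum_{t<T}\frac{\Delta_t^2}{1+\ell_t}\le1+\mathbb E\sum_{t<T}\frac{\ell_t}{1+\ell_t}.$$

We have $\min\{1,\Delta_t^2\}\le(\Delta_t^2+\ell_t)/(1+\ell_t)$ and $\sum_{t<T}\ell_t/(1+\ell_t)\le\log\det\mathbf G_T$. The stationary covariance is at most $\tau I$, so Jensen's inequality gives
$$\mathcal L_{\rm pred}(T)\le1+2\,\mathbb E\log\det\mathbf G_T\le1+2d\log(1+T\tau).\qquad∎$$
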